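# Unfaithful Probability Distributions and the Number of Conditional Independence Statements Needed to Verify the Empty DAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution that is pairwise but not mutually independent is faithful to no directed acyclic graph (DAG). For a binary triple, one conditional independence statement excludes such distributions (Liu, 2025). In this paper the exact number of statements needed for $n$ variables is found. For finite-valued variables, $\binom{n-k+1}{2}$ statements $X_i\perp\!\!\!\perp X_j\mid X_K$ are necessary and sufficient to pass from $k$-wise to mutual independence. A counterexample to every shorter list is obtained from a Borsuk–Ulam argument on Hermitian matrices. For strictly positive distributions, binary or not, the exact number is a Turán number, about $n^2/(2k)$ for fixed $k$. Zero probabilities therefore raise the cost by a factor tending to $k$.

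## 1. Introduction

Constraint-based causal discovery reads a DAG from conditional independence tests, and its correctness rests on faithfulness (Spirtes et al., 2000). Pairwise independence gives the simplest failure of this assumption. The PC algorithm removes every edge after the marginal tests and returns the empty DAG, although the variables may be dependent.

Liu (2025) studies unfaithful distributions of a binary triple. Example 2 of that paper has exactly this defect, and its Theorem 2 gives the remedy: pairwise independence and the single statement $X\perp\!\!\!\perp Y\mid Z$ imply mutual independence. It is natural to ask how short such a remedy can be for $n$ variables, and how much it helps to know that every $k$ of them are independent.

All conditional independence structures of four variables are known, both in the discrete case (Matúš, 1999) and in the binary case (Šimeček, 2026). For general $n$ there is no finite complete system of rules (Studený, 1992), so a lower bound cannot be proved just by counting applications of the usual axioms. Lower bounds on the number of tests are given by Mokhtarian et al. (2020), Zhang et al. (2024) and Korhonen et al. (2024). In those works the answers to the tests come from a graph, so pairwise independence already implies mutual independence. In particular, Mokhtarian et al. observe that the empty DAG needs one test for each pair, which is the case $k=1$ below. The closest work on the role of zero probabilities is that of Kahle et al. (2014), who study when conditions on margins exclude the degenerate distributions of an undirected Markov model. No earlier determination of the numbers studied here is known to the author.

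The aim of this paper is to find the exact limit to extending Liu's theorem. The main result is that $\binom{n-k+1}{2}$ statements are needed, however their conditioning sets are chosen. Thus all $\binom n2$ marginal independences together save only $n-1$ statements. For fixed $k$, $k$-wise independence saves only $O(n)$.

In §2 the problem is defined, the upper bounds are proved, and the positive case is solved. In §3 two small unfaithful distributions separate the positive, binary and general cases. In §4 the general lower bound is proved. The discussion is in §5.

## 2. The empty causal DAG on $n$ vertices

Write $[i]=\{1,\dots,i\}$ and $N=[n]$. Let $X_1,\dots,X_n$ take finitely many values, with joint distribution $P$, and put $X_S=(X_i)_{i\in S}$. Unions such as $\{i,j\}\cup K$ are written $ijK$.

For distinct $i,j$ and $K\subseteq N\setminus\{i,j\}$, the *statement* $(i,j\mid K)$ is $X_i\perp\!\!\!\perp X_j\mid X_K$. Its *order* is $|K|$. As usual, values of $X_K$ with probability zero impose no condition. The distribution $P$ is *positive* if every cell of its table has positive probability.

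Throughout, $1\le k\le n-1$. The distribution is *$k$-wise independent* if every $k$ of the variables are mutually independent. Suppose that $k\ge2$ and that $P$ is $k$-wise but not mutually independent. Then $P$ is unfaithful to every DAG. Indeed, adjacent vertices are never d-separated, so a faithful DAG would be empty, and the empty DAG requires mutual independence.

A set $\Sigma$ of statements is *$k$-complete* for a class of distributions if every $k$-wise independent member of the class that satisfies $\Sigma$ is mutually independent. The least size of a $k$-complete set is denoted by

- $c(n,k)$ for all finite-valued distributions;
- $c_{\rm bin}(n,k)$ for binary distributions;
- $c_+(n,k)$ for positive distributions.

Liu's Example 2 and Theorem 2 say that $c_{\rm bin}(3,2)=1$.

The following facts are standard (Lauritzen, 1996; Studený, 2005).

**Lemma 1.**

1. (Contraction) If $X_j\perp\!\!\!\perp X_A\mid X_K$ and $X_j\perp\!\!\!\perp X_i\mid X_{A\cup K}$, then $X_j\perp\!\!\!\perp X_{iA}\mid X_K$.
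2. (Entropy) Let $h(S)$ be the entropy of $X_S$. Then $(i,j\mid K)$ holds if and only if $h(iK)+h(jK)=h(K)+h(ijK)$. The variables in $S$ are mutually independent if and only if $h(S)=\sum_{i\in S}h(i)$.
3. (Hammersley–Clifford) Suppose that $P$ is positive and satisfies $(i,j\mid N\setminus\{i,j\})$ for every non-edge $ij$ of an undirected graph. Then $\log P$ is a sum of functions, each depending only on the variables of one clique.

**Theorem 1.** *The set*
$$
\Sigma_k=\{(i,j\mid [i-1]) : k\le i<j\le n\}
$$
*is $k$-complete for all finite-valued distributions. Hence $c(n,k)\le\binom{n-k+1}{2}$.*

*Proof.* The first $k$ variables are mutually independent. For $j>k$, $k$-wise independence gives $X_j\perp\!\!\!\perp X_{[k-1]}$. Contraction with the statements for $i=k,\dots,j-1$ gives $X_j\perp\!\!\!\perp X_{[j-1]}$. ∎

A first lower bound comes from the classical parity distribution. Its case $n=3$, $k=2$ is Liu's Example 2.

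**Example 1.** For $S\subseteq N$ with $|S|=k+1$, let
$$
P_S(x)=2^{-n}\Bigl(1-\tfrac12(-1)^{\sum_{i\in S}x_i}\Bigr),\qquad x\in\{0,1\}^n .
$$
This distribution is positive and is not mutually independent. Every marginal that omits an element of $S$ is uniform, and every variable outside $S$ is independent of all the others jointly. So $P_S$ is $k$-wise independent, and it satisfies $(i,j\mid K)$ unless $\{i,j\}\subseteq S\subseteq ijK$.

Split $N$ into $k$ blocks whose sizes $n_1,\dots,n_k$ differ by at most one, and put $T(n,k)=\sum_a\binom{n_a}{2}$. Turán's theorem (Turán, 1941) says that a graph on $N$ with no clique of size $k+1$ has at least $T(n,k)$ non-edges. Equality holds only for the balanced complete $k$-partite graph.

**Theorem 2.** *One has $c_+(n,k)=T(n,k)$. The same value holds for positive binary distributions.*

*Proof.* Let $\Sigma$ be $k$-complete for positive binary distributions. Call a pair $ij$ *unused* if $\Sigma$ contains no statement $(i,j\mid K)$. By Example 1, the graph of unused pairs has no clique of size $k+1$. Hence $|\Sigma|\ge T(n,k)$.

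Conversely, take the statements $(i,j\mid N\setminus\{i,j\})$ with $i,j$ in the same block. Let $P$ be positive and $k$-wise independent, and suppose that it satisfies them. Let $Q$ be the product of its marginals. By Lemma 1(3), $\log(P/Q)$ is a sum of functions of at most $k$ variables. Each of these has the same mean under $P$ and $Q$, so
$$
\sum_x\bigl(P(x)-Q(x)\bigr)\log\frac{P(x)}{Q(x)}=0 .
$$
Every term is nonnegative and vanishes only if $P(x)=Q(x)$. Thus $P=Q$. ∎

For binary variables, some saving over Theorem 1 survives when zeros are allowed. The case $k=2$ of the next theorem is closely related to the interior point property of $K_{2,n-2}$ (Kahle et al., 2014, Theorem 4.6). A direct proof is given.

**Theorem 3.** *For $k\ge2$,*
$$
T(n,k)\le c_{\rm bin}(n,k)\le\binom{n-k}{2}+1 .
$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, take $(i,j\mid[i-1])$ for $k<i<j\le n$, together with $(1,2\mid N\setminus\{1,2\})$. Let $P$ be binary and $k$-wise independent, and suppose that it satisfies these statements. By contraction, $X_{k+1},\dots,X_n$ are mutually independent given $X_{[k]}$. It remains to show that each of them is independent of $X_{[k]}$.

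Let $p_i$ be the law of $X_i$, and put $p(x)=\prod_{i\le k}p_i(x_i)$. For $l>k$, the difference
$$
P(X_{[k]}=x,\,X_l=z)-p(x)p_l(z)
$$
sums to zero over any one of its $k+1$ arguments. It therefore equals $(-1)^{x_1+\dots+x_k}\theta_l(z)$, where $\theta_l(0)+\theta_l(1)=0$. If $p(x)=0$ for some $x$, all $\theta_l$ vanish, as required. Otherwise
$$
P(X_l=z\mid X_{[k]}=x)=p_l(z)+(-1)^{x_1+\dots+x_k}\,\theta_l(z)/p(x). \tag{1}
$$

If $\theta_l\neq0$, choose $z_l$ with $\theta_l(z_l)>0$. Then $p_l(z_l)>0$, because (1) is nonnegative for all $x$. If $\theta_l=0$, choose any $z_l$ with $p_l(z_l)>0$. Put $\mu=\prod_{l>k}p_l(z_l)>0$ and
$$
\mu_{ab}=P\bigl(X_l=z_l\text{ for all }l>k\mid X_{[k]}=(a,b,0,\dots,0)\bigr).
$$
The statement $(1,2\mid N\setminus\{1,2\})$ gives $\mu_{00}\mu_{11}=\mu_{01}\mu_{10}$. Each $\mu_{ab}$ is a product of the numbers (1). If some $\theta_l\ne0$, then $\mu_{00},\mu_{11}>\mu\ge\mu_{01},\mu_{10}\ge0$, a contradiction. ∎

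## 3. Unfaithful probability distributions on four and six vertices

**Example 2.** Let $X_1,X_2$ be independent and uniform on $\mathbb F_3$, and let
$$
X_3=X_1+X_2,\qquad X_4=X_1-X_2 .
$$
This is the classical pair of orthogonal Latin squares; compare Kahle et al. (2014, Example 4.11). Any two of the variables are independent and determine the other two. Hence $(1,2\mid\{3,4\})$ and $(3,4\mid\{1,2\})$ hold, but mutual independence fails. So the list in Theorem 3 already fails for ternary variables.

**Example 3.** Let $X_1,X_2,X_3$ be independent fair bits, and let
$$
X_4=X_1+X_2,\qquad X_5=X_2+X_3,\qquad X_6=X_1+X_2+X_3 \pmod 2 .
$$
The six variables are pairwise independent. Each of the triples $\{1,2,3\}$ and $\{4,5,6\}$ determines all six. Hence every statement whose conditioning set contains one of these triples holds.

Example 3 shows that $c_{\rm bin}(6,2)=7$. Suppose that six statements were 2-complete for binary distributions. By the equality case of Turán's theorem, after relabelling there is exactly one statement for each pair inside the two triples. Take $i,j$ in one triple and $l$ in the other. Example 1 with $S=\{i,j,l\}$ forces $l$ into the conditioning set of the statement for $ij$. Then Example 3 satisfies all six statements, a contradiction. Seven statements suffice by Theorem 3.

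The first values for pairwise independence are therefore as follows. The last row is proved in §4.

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $c_+(n,2)$ | 1 | 2 | 4 | 6 |
| $c_{\rm bin}(n,2)$ | 1 | 2 | 4 | 7 |
| $c(n,2)$ | 1 | 3 | 6 | 10 |

## 4. General unfaithful probability distributions on $n$ vertices

Examples 2 and 3 are uniform distributions on linear spaces. The main theorem provides a distribution of this kind against every list shorter than $\Sigma_k$.

**Theorem 4.** *Let $1\le k\le n-1$, and let $\Sigma$ be any set of fewer than $\binom{n-k+1}{2}$ statements. There are a finite field $\mathbb F$, an integer $M$, and a linear subspace of $(\mathbb F^M)^n$ whose uniform distribution is $k$-wise independent, satisfies $\Sigma$, and is not mutually independent. Consequently*
$$
c(n,k)=\binom{n-k+1}{2}.
$$
*For $k\ge2$ this distribution is unfaithful to every DAG.*

The proof reads each statement as the vanishing of a partial covariance in a complex covariance matrix. Lemmas 2–4 show that solutions of these equations approach a singular matrix whose principal minors of size at most $k$ are positive. Lemma 5 turns the rates at which the minors vanish into entropies.

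Fix a prime $p>n$. All homology and cohomology have coefficients in $\mathbb F_p$. For a locally compact semialgebraic set $Z$, let $\operatorname{cd}Z$ be the largest $q$ for which the compactly supported cohomology $H_c^q(Z)$ is nonzero, or $-\infty$ if there is none. The following published facts are used.

**(F1) Compact supports** (Iversen, 1986). For closed $Y\subseteq Z$ there is an exact sequence
$$
\cdots\to H_c^{q-1}(Y)\to H_c^q(Z\setminus Y)\to H_c^q(Z)\to H_c^q(Y)\to\cdots .
$$
So if $Z$ has a finite filtration by closed sets, $\operatorname{cd}Z$ is at most the largest $\operatorname{cd}$ of the successive differences. Also $\operatorname{cd}(\mathbb R^a\times Z)=a+\operatorname{cd}Z$. For compact $Z$, $H_c^q$ is ordinary cohomology.

**(F2) Hardt triviality and triangulation** (Bochnak et al., 1998, §§9.2–9.3). Let $w:Z\to Y$ be continuous and semialgebraic, with $Y$ compact. Then $Y$ has a finite semialgebraic triangulation such that $w^{-1}(\tau)\cong\tau\times w^{-1}(y)$ for every open simplex $\tau$ and every $y\in\tau$. Any finitely many given semialgebraic subsets of $Y$ can be required to be unions of open simplices.

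**(F3) Alexander duality** (Hatcher, 2002, §3.3). If $B$ is a nonempty proper compact semialgebraic subset of a $d$-sphere, then $\widetilde H_q(S^d\setminus B)\cong\widetilde H^{d-q-1}(B)$.

**(F4) Curve selection** (Milnor, 1968, Lemma 3.1). Let $V$ be defined by finitely many real polynomial equations and strict inequalities, and let $v\in\overline V$. There is a real analytic curve $v(t)$ with $v(0)=v$ and $v(t)\in V$ for small $t>0$.

For a complex inner product space $E$, let $D(E)$ be the compact convex set of positive semidefinite Hermitian operators of trace one. Put
$$
s(n)=\sum_{r=1}^{n-1}\min(k-1,r).
$$
The next lemma holds for all $n,k\ge1$. Its decomposition by subspaces of the kernel is in the spirit of Vassiliev's continuous order complexes (Vassiliev, 2001).

**Lemma 2.** *Let $\dim E=n$, and let $\mathcal A$ be a finite family of subspaces of $E$, each of dimension at most $k$. Put*
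$$
B(E,\mathcal A)=\{\rho\in D(E):\ \ker\rho\cap A\neq0\text{ for some }A\in\mathcal A\}.
$$
*Then $B=B(E,\mathcal A)$ is compact, and*
$$
\operatorname{cd}B\le 2s(n)+n-2,\qquad \operatorname{cd}\bigl(D(E)\setminus B\bigr)\le 2s(n)+n-1 .
$$

*Proof.* Each function $\rho\mapsto\dim(\ker\rho\cap A)$ is upper semicontinuous, so $B$ is compact. Since $D(E)$ is compact and contractible, the first bound implies the second by (F1). The first bound is proved by induction on $n$. For $n=1$, $B$ is empty. Let $n\ge2$.

*Step 1: subspaces spanned from $\mathcal A$.* Let $Z_j$ be the semialgebraic set of $j$-dimensional subspaces spanned by vectors in $\bigcup_{A\in\mathcal A}A$. Every member of $Z_j$ has the form $W'+\mathbb Cz$, with $W'\in Z_{j-1}$ and $z\in A\setminus W'$ for some $A$. For fixed $W'$, the choices form the finitely many projective spaces $\mathbb P((A+W')/W')$. Each has complex dimension at most $\min(k-1,n-j)$. Summing these bounds gives
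$$
\dim_{\mathbb R}Z_j\le 2\bigl(s(n)-s(n-j)\bigr),\qquad 1\le j\le n-1 . \tag{2}
$$

*Step 2: strata of $B$.* For a nonzero vector $\delta=(\delta_A)_{A\in\mathcal A}$ of nonnegative integers, let
$$
B_\delta=\{\rho\in D(E):\dim(\ker\rho\cap A)=\delta_A\text{ for all }A\}.
$$
Filter $B$ by the closed sets on which $\sum_A\dim(\ker\rho\cap A)\ge r$. Each successive difference is a finite disjoint union of sets $B_\delta$. By semicontinuity each of these is closed in the difference, and hence also open in it. By (F1), it is enough to bound $\operatorname{cd}B_\delta$.

On $B_\delta$ the map
$$
w(\rho)=(\ker\rho\cap A)_{A\in\mathcal A}
$$
into a product of Grassmannians is semialgebraic. It is continuous because all these dimensions are constant. Put $W(\rho)=\sum_A(\ker\rho\cap A)$. Then $1\le\dim W(\rho)\le n-1$, and
$$
\ker\rho\cap A=W(\rho)\cap A .
$$
Thus $w(\rho)$ and $W(\rho)$ determine each other. Let $Y_j$ be the set of values $w(\rho)$ with $\dim W(\rho)=j$. It injects semialgebraically into $Z_j$, so its dimension also obeys (2).

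*Step 3: fibres.* Take $y\in Y_j$, with corresponding subspace $W$. Its fibre is
$$
w^{-1}(y)=\{\rho\in D(E):\ W\subseteq\ker\rho,\ \ \ker\rho\cap A\subseteq W\text{ for all }A\}.
$$
Restriction to $W^\perp$ identifies the operators in $D(E)$ that kill $W$ with $D(W^\perp)$. Let $\pi$ be the orthogonal projection onto $W^\perp$. For such an operator, $\rho a=\rho\pi a$; moreover $a\in W$ exactly when $\pi a=0$. Therefore
$$
w^{-1}(y)\cong D(W^\perp)\setminus B(W^\perp,\pi\mathcal A).
$$
Each $\pi A$ has dimension at most $k$. By induction,
$$
\operatorname{cd}w^{-1}(y)\le 2s(n-j)+n-j-1 . \tag{3}
$$

*Step 4: assembly.* Apply (F2) to $w$, with each $Y_j$ a union of open simplices. For an open simplex $\tau\subseteq Y_j$, (2) and (3) give
$$
\operatorname{cd}w^{-1}(\tau)\le 2s(n)+n-j-1\le 2s(n)+n-2 .
$$
All other open simplices have empty preimage. The preimages of the skeleta form a closed filtration of $B_\delta$, whose successive differences are topological disjoint unions of the sets $w^{-1}(\tau)$. Now (F1) gives the bound. ∎

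Return to $1\le k\le n-1$. Write $D=D(\mathbb C^n)$ and $b=\binom{n-k+1}{2}$. Then
$$
\binom n2-s(n)=\sum_{r=k}^{n-1}(r-k+1)=b . \tag{4}
$$
Let $\rho_S$ be the principal submatrix of $\rho$ indexed by $S$, with $\det\rho_\emptyset=1$. Define
$$
\Omega=\{\rho\in D:\ \det\rho=0,\ \ \det\rho_S>0\text{ whenever }|S|\le k\}.
$$

**Lemma 3.** *The set $\Omega$ is nonempty, and $\widetilde H_q(\Omega)=0$ for $0\le q\le 2b-2$.*

*Proof.* Let $\mathcal A$ consist of the coordinate subspaces of dimension $k$, and let $B=B(\mathbb C^n,\mathcal A)$. The singular members of $D$ form its boundary $\partial D$, a sphere of dimension $n^2-2$.

For positive semidefinite $\rho$, the matrix $\rho_S$ is singular exactly when $\ker\rho$ contains a nonzero vector supported in $S$. Hence $\Omega=\partial D\setminus B$. The set $B$ contains the singular diagonal matrices of $D$. The set $\Omega$ contains every member of $D$ whose kernel is spanned by $(1,\dots,1)$.

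By (F3), $\widetilde H_q(\Omega)\cong\widetilde H^{n^2-3-q}(B)$. If $q\le2b-2$, then (4) gives
$$
n^2-3-q\ \ge\ n^2-1-2b\ =\ 2s(n)+n-1 .
$$
So this group vanishes by Lemma 2. ∎

For $\sigma=(i,j\mid K)$, let $f_\sigma(\rho)$ be the minor with rows $(i,K)$ and columns $(j,K)$, where $K$ is listed in increasing order. Put
$$
V(\Sigma)=\{\rho\in D:\ \rho\text{ is positive definite and }f_\sigma(\rho)=0\text{ for all }\sigma\in\Sigma\}.
$$
The next proof ends with the standard cohomological form of the Borsuk–Ulam argument; compare Dold (1983).

**Lemma 4.** *If $|\Sigma|<b$, then the closure of $V(\Sigma)$ meets $\Omega$.*

*Proof.* Write $m=|\Sigma|$ and $V=V(\Sigma)$, and suppose that $\overline V\cap\Omega=\emptyset$.

Let $\zeta$ be a primitive $p$-th root of unity. Let a generator of $\Gamma=\mathbb Z/p$ act on $D$ by conjugation with $\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^n)$. This action preserves the Frobenius distance and all principal minors. It multiplies $f_{(i,j\mid K)}$ by $\zeta^{i-j}$. Hence it preserves $V$ and $\Omega$.

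The matrix $I/n$ belongs to $V$, and $\|\rho-I/n\|^2=\operatorname{tr}\rho^2-1/n<1$ on $D$. For $\rho\in\Omega$, put
$$
\varepsilon(\rho)=\tfrac12\operatorname{dist}(\rho,V)\in(0,\tfrac12),\qquad
\rho'=(1-\varepsilon(\rho))\,\rho+\varepsilon(\rho)\,I/n .
$$
The map $\rho\mapsto\rho'$ is continuous and equivariant. The matrix $\rho'$ is positive definite, and it is not in $V$ because $\|\rho'-\rho\|<\operatorname{dist}(\rho,V)$. Therefore
$$
\bigl(f_\sigma(\rho')\bigr)_{\sigma\in\Sigma}\in\mathbb C^m\setminus\{0\}.
$$
If $m=0$, this contradicts $\Omega\neq\emptyset$. Otherwise, normalising this vector gives an equivariant map $\Omega\to S^{2m-1}$. The action on this sphere is free, since $p$ is prime and $0<|i-j|<p$.

Consider the fibration $\Omega\to E\Gamma\times_\Gamma\Omega\to B\Gamma$, where $B\Gamma$ is the classifying space. By Lemma 3, $\Omega$ is path connected and $H^q(\Omega)=0$ for $1\le q\le2m-1$. So no nonzero differential of the Serre spectral sequence enters position $(2m,0)$. Hence
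$$
\mathbb F_p=H^{2m}(B\Gamma)\longrightarrow H^{2m}(E\Gamma\times_\Gamma\Omega)
$$
is injective. But the equivariant map makes this homomorphism factor through
$$
H^{2m}(E\Gamma\times_\Gamma S^{2m-1})=H^{2m}(S^{2m-1}/\Gamma)=0 ,
$$
a contradiction. ∎

The last lemma combines two familiar devices. Orders of vanishing of minors are used as in valuated matroids and matroids over a valuation ring (Dress and Wenzel, 1992; Fink and Moci, 2016). Linear algebra over a finite field is turned into a distribution as in the work of Matúš (see Studený, 2020).

**Lemma 5.** *If the closure of $V(\Sigma)$ meets $\Omega$, then a distribution with the properties in Theorem 4 exists.*

*Proof.* *Step 1: orders of vanishing.* By (F4) there is an analytic curve with $\rho(0)\in\Omega$ and $\rho(t)\in V(\Sigma)$ for small $t>0$. Let $\nu(S)$ be the order of vanishing of $\det\rho(t)_S$ at $t=0$. It is finite because this minor is positive for $t>0$. Since $\rho(0)\in\Omega$,
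$$
\nu(S)=0\quad\text{for }|S|\le k,\qquad \nu(N)>0 . \tag{5}
$$
For Hermitian matrices the Desnanot–Jacobi identity reads
$$
\det\rho_{iK}\det\rho_{jK}-\det\rho_K\det\rho_{ijK}=|f_{(i,j\mid K)}(\rho)|^2 .
$$
For statements in $\Sigma$ the right side vanishes along the curve. Hence
$$
\nu(iK)+\nu(jK)=\nu(K)+\nu(ijK)\qquad\text{for }(i,j\mid K)\in\Sigma . \tag{6}
$$

*Step 2: a square root.* Gaussian elimination gives $\rho(t)=L(t)^*\Delta(t)L(t)$ for $t>0$, with $\Delta(t)$ positive diagonal. The entries of $L$ and $\Delta$ are quotients of minors, so they are convergent Laurent series in $t$. Each diagonal entry of $\Delta(t^2)$ has even order and positive leading coefficient. Thus
$$
Y(t)=\Delta(t^2)^{1/2}L(t^2)
$$
also has convergent Laurent series as entries, and $\rho(t^2)=Y(t)^*Y(t)$ for small $t>0$. Taking traces shows that $Y(t)$ is bounded. Its entries therefore lie in $\mathcal O=\mathbb C[[t]]$.

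By the Cauchy–Binet formula,
$$
\det\rho(t^2)_S=\sum_{|R|=|S|}|\det Y(t)_{R,S}|^2 .
$$
Leading terms on the right cannot cancel. So $\nu(S)$ is the least order of a maximal minor of the columns $y_i$, $i\in S$, of $Y$.

*Step 3: complex subspaces.* Apply Smith normal form over $\mathcal O$ to these columns. There is a basis $u_1,\dots,u_n$ of $\mathcal O^n$, depending on $S$, such that they generate the same submodule as
$$
t^{e_1}u_1,\ \dots,\ t^{e_{|S|}}u_{|S|},\qquad e_a\ge0,\qquad \sum_a e_a=\nu(S).
$$
Fix an integer $M>\max_S\nu(S)$. The image of this submodule in $(\mathcal O/t^M)^n\cong\mathbb C^{nM}$ has complex dimension $\sum_a(M-e_a)=M|S|-\nu(S)$.

Let $C_i$ be the $nM\times M$ complex matrix whose columns represent $y_i,ty_i,\dots,t^{M-1}y_i$ modulo $t^M$. Let $C_S$ consist of the blocks $C_i$, $i\in S$, placed side by side. Its columns span the image just described, so
$$
\operatorname{rank}C_S=M|S|-\nu(S)\qquad\text{for all }S\subseteq N. \tag{7}
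$$

*Step 4: a finite field.* Take the subring of $\mathbb C$ generated by the entries of $C_N$ and the inverses of all its nonzero minors. It is a finitely generated $\mathbb Z$-algebra, so its quotient by a maximal ideal is a finite field $\mathbb F$. Zero minors remain zero in $\mathbb F$, and nonzero minors remain units. Hence (7) holds over $\mathbb F$.

Let $\xi$ be a uniform row vector in $\mathbb F^{nM}$, and put $X_i=\xi C_i$. Then $X_S$ is uniform on the row space of $C_S$, so its entropy is
$$
h(S)=\bigl(M|S|-\nu(S)\bigr)\log|\mathbb F| .
$$
By Lemma 1(2), equation (6) gives every statement in $\Sigma$. By the same lemma, (5) gives $k$-wise independence and the failure of mutual independence. ∎

*Proof of Theorem 4.* Lemmas 4 and 5 give the distribution, so $c(n,k)\ge b$. Theorem 1 gives the reverse inequality. Unfaithfulness for $k\ge2$ was noted in §2. ∎

Tests of high order are usually the expensive ones. Theorem 4 shows that the chain rule $\Sigma_1$ uses as few of them as possible, at every threshold simultaneously.

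**Corollary.** *For finite-valued distributions the following hold.*

1. *For $0\le\ell\le n-2$, every set of statements that implies mutual independence contains at least $\binom{n-\ell}{2}$ statements of order at least $\ell$. The set $\Sigma_1$ attains all these bounds.*
2. *Suppose that a statement of order $\ell$ costs $g(\ell)$, with $g$ nonnegative and nondecreasing. Then $\Sigma_1$ has the least total cost among all sets that imply mutual independence.*
3. *A deterministic adaptive algorithm that is promised $k$-wise independence, and decides mutual independence by querying statements, needs $\binom{n-k+1}{2}$ queries in the worst case. This many suffice.*

*Proof.* (1) Statements of order less than $\ell$ follow from $(\ell+1)$-wise independence. So the remaining statements form an $(\ell+1)$-complete set, and Theorem 4 applies. For $\Sigma_1$ the remaining set is $\Sigma_{\ell+1}$.

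(2) Let $m_\ell$ be the number of statements of order at least $\ell$. The total cost is
$$
g(0)m_0+\sum_{\ell\ge1}\bigl(g(\ell)-g(\ell-1)\bigr)m_\ell ,
$$
and $\Sigma_1$ minimises every $m_\ell$.

(3) On a mutually independent distribution every answer is "yes". If fewer queries are made, Theorem 4 gives a dependent distribution that keeps the promise and gives the same answers. The queries $\Sigma_k$ suffice by Theorem 1. ∎

## 5. Discussion

The single statement that suffices for a pairwise independent triple becomes exactly $\binom{n-1}{2}$ statements for $n$ variables. This is the number of further tests needed to confirm, without faithfulness, that the empty DAG returned by the PC algorithm is correct. If the distribution is known to be positive, the number falls to $\lfloor(n-1)^2/4\rfloor$. More generally, Theorems 2 and 4 give $c(n,k)/c_+(n,k)\to k$ for fixed $k$ as $n\to\infty$.

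Only statements about two single variables have been counted. A statement $X_A\perp\!\!\!\perp X_B\mid X_K$ is equivalent to $|A||B|$ of these, so the lower bounds also apply to such statements when they are given that weight.

Two questions remain open. First, the proof of Theorem 4 gives no useful bound on the number of states, and Theorem 3 shows that two states are not always enough. Second, for binary distributions with zeros only the bounds of Theorem 3 are proved in general. For $k=2$ the upper bound $\binom{n-2}{2}+1$ is exact for $3\le n\le6$, and it is not settled here whether it is exact for all $n$.
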